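# Worst-Case Privacy Against Any Class of Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which privacy measures are consistent with a given set of threats? Liu (2026) characterizes the worst-case measures that are monotonic for all decision problems, and those that are monotonic for prediction problems. For a finite state space, I characterize them for every class of decision problems with bounded payoffs, allowing arbitrary signal distributions and assuming no continuity. The loss of an information structure is the largest penalty attached to an adversary who gains from it, where adversaries include limits of rescaled members of the class. When the class is closed under changing stakes and deleting actions, the representation becomes explicit: with finitely many signals, the loss is a maximum of monotone indices, one for each sign pattern of payoff differences. This answers Liu's question about estimation problems with arbitrary stakes and menus. In Euclidean space, the lower-semicontinuous measures for these problems are exactly the suprema of weighted log-likelihood ratios between distributions whose supports have disjoint convex hulls.

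**Keywords:** Worst-Case Privacy, Estimation, Value of Information, Comparison of Experiments

## 1. Introduction

A privacy standard is written with some misuse of information in mind. A hospital worries that a patient will be identified, a tax authority that an income will be estimated, and a mapping service that a user will be located. These threats rank disclosures differently. In this paper, I ask how the threats determine the measure of privacy loss.

My starting point is the framework of Liu (2026). Its axiom of *Worst-Case Protection* says that a public lottery between two information structures is as harmful as the worse of the two. Its axiom of *$\mathcal C$-Monotonicity* says that the loss cannot fall when every adversary in a class $\mathcal C$ is made weakly better off. Liu's main theorem treats the class of all decision problems. With finitely many signals, the loss is then the maximum across signals of a quasi-convex index. A second theorem treats prediction problems, where the index reduces to pairwise likelihood ratios. For other classes, Liu gives a representation only under a stronger monotonicity axiom and lower-semicontinuity, and leaves the case of estimation problems open.

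Table 1 shows why the class matters. Consider the index that compares the likelihood of a signal under a middle income with its average likelihood under the other two incomes. It meets the conditions of Liu's main theorem, and it assigns loss $0$ to structure A and $\log(3/2)$ to structure B. Yet I show that every worst-case measure consistent with income estimation must rate A as at least as harmful as B. The reason is that a choice between two estimates never sets the middle income against both extremes.

*Table 1: Signal probabilities under two information structures.*

| Income | A: $s_1$ | A: $s_2$ | B: $s_1$ | B: $s_2$ |
|---|---|---|---|---|
| Low | 0.25 | 0.75 | 0.4 | 0.6 |
| Middle | 0.50 | 0.50 | 0.6 | 0.4 |
| High | 0.75 | 0.25 | 0.4 | 0.6 |

Throughout, the state space is finite and each decision problem has bounded payoffs. Theorem 1 characterizes the two axioms for every class $\mathcal C$. Multiply the payoffs of the adversaries by arbitrary positive constants, take all pointwise limits, and attach a penalty to each limit. The loss of a structure is the largest penalty among the limit adversaries who gain from it. Every measure satisfying the axioms arises in this way, and the limits cannot be omitted. The theorem needs no continuity, even with infinitely many signals. It therefore covers measures that distinguish levels of Gaussian noise, which no maximum of an index over posteriors can do.

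Theorem 2 computes the answer for classes closed under changing stakes and deleting actions. Call two sets of states a *conflict* if some pair of actions is ranked one way on the first set and the opposite way on the second. With finitely many signals, the admissible measures are exactly the maxima of monotone indices, one for each conflict. Under lower-semicontinuity, and with arbitrary signals, they are suprema of weighted log-likelihood ratios across conflicts. Both of Liu's characterizations are special cases.

I then turn to estimation. When stakes and menus of estimates are arbitrary, the conflicts are the pairs of sets separated by a bisector, and the shape of the loss function is irrelevant. For a fixed finite menu, I determine exactly which payoff functions force the pairwise form of Prediction Privacy. For squared error with unrestricted estimates, I obtain a negative result: with $K$ states, a measure takes at most $K$ values on finite structures with strictly positive likelihoods.

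Finally, Theorem 3 shows that under lower-semicontinuity every worst-case standard is an average-case standard against one countable population drawn from $\mathcal C$, with suitably scaled stakes.

### Related Literature

The axioms and the question are due to Liu (2026). So is the device, which I use several times, of defining an index as the infimum of the loss over all structures with a given feature. The closest general result is Liu's Theorem E.1. It represents a lower-semicontinuous measure by penalties on the members of $\mathcal C$ themselves, assuming that the loss is monotonic in the *set* of adversaries who gain. Example 1 shows that this representation fails under $\mathcal C$-Monotonicity.

Kim and Obara (2026) study when one experiment guarantees a fixed fraction of the value of another in all decision problems. For finite experiments, they show that this amounts to inclusion of the convex hulls of posteriors. The same inclusion is the max-case refinement order of Chatzikokolakis, Fernandes, and Palamidessi (2019). Lemma A.2 extends this comparison to restricted classes. That sign patterns of payoff differences govern comparisons of information is familiar for ordered states from Lehmann (1988) and Quah and Strulovici (2009).

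Several papers start from a threat model and propose a measure. They include Alvim et al. (2016), Kifer and Machanavajjhala (2014), Saeidian et al. (2023), Bon et al. (2026), and, for metric spaces, Chatzikokolakis et al. (2013). My aim is to find all worst-case measures consistent with the threats. Kupper and Zapata (2024) represent maxitive functions on general ordered spaces under countable stability conditions. The compactness step in Theorem 1, which is modeled on the separation of ideals by prime ideals, requires only finite lotteries.

**Organization of the Paper.** Section 2 presents the two representations. Section 3 applies them to estimation. Section 4 discusses continuity, and Section 5 concludes. The appendices contain the remaining proofs.

## 2. Privacy Against a Class of Adversaries

Let $\Theta$ be a set of $K\ge2$ states and $S$ an uncountable standard Borel space. An information structure is a map $x:\Theta\to\Delta(S)$. Write $\mathcal X$ for the set of all structures, and $\mathcal X_f$ for those supported on a finite set $S_x$. The likelihood vector of an event $E$ is $x^E:=(x(E|\theta))_\theta$, and $x^s:=x^{\{s\}}$. Let $\tau_x$ be the distribution of posteriors under the uniform prior. A *privacy measure* is a function $L$ from $\mathcal X_f$ or $\mathcal X$ to $[0,\infty]$. I set $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

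An adversary is a decision problem $\sigma=(\mu_0,A,u)$ with prior $\mu_0$ and bounded payoff $u:\Theta\times A\to\mathbb R$. The bound may vary with $\sigma$. Let $Z_\sigma$ be the closure of $\{(\mu_0(\theta)u(\theta,a))_\theta:a\in A\}$, and fix $z_\sigma\in Z_\sigma$ that maximizes $z\cdot\mathbf 1$. The *regret* at a likelihood vector $\nu$ is
$$r_\sigma(\nu):=\max_{z\in Z_\sigma}(z-z_\sigma)\cdot\nu .$$
It is nonnegative, continuous, and sublinear, with $r_\sigma(\mathbf 1)=0$. The adversary's *gain* from $x$, relative to no information, is
$$G_\sigma(x)=K\int r_\sigma\,d\tau_x .$$
The gain does not depend on the choice of $z_\sigma$. For finite $x$ it equals $\sum_s r_\sigma(x^s)$.

### 2.1. The Axioms

Fix a nonempty class $\mathcal C$ of adversaries. Let $\alpha x\oplus(1-\alpha)y$ be the structure that runs $x$ with probability $\alpha$ and $y$ otherwise, on disjoint sets of signals. Its posterior distribution is $\alpha\tau_x+(1-\alpha)\tau_y$. The following axioms are those of Liu (2026).

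**Axiom 1** (Worst-Case Protection). *For all $x,y$ and $\alpha\in(0,1)$, $L(\alpha x\oplus(1-\alpha)y)=\max\{L(x),L(y)\}$.*

**Axiom 2** ($\mathcal C$-Monotonicity). *If $G_\sigma(x)\le G_\sigma(y)$ for all $\sigma\in\mathcal C$, then $L(x)\le L(y)$.*

**Definition 1.** $L$ is a *$\mathcal C$-privacy measure* if it satisfies both axioms and vanishes on uninformative structures.

When $\mathcal C$ contains all adversaries, Axiom 2 is monotonicity in the order of Blackwell (1953), and Definition 1 gives Liu's *worst-case privacy measures*. I call $L$ *lower-semicontinuous* if $L(x)\le\liminf_n L(x_n)$ whenever $\tau_{x_n}\to\tau_x$ weakly. This property is assumed only where stated.

The axioms imply that gains matter only up to a constant factor.

**Lemma 1.** *Let $L$ be a $\mathcal C$-privacy measure. If some $M<\infty$ satisfies $G_\sigma(x)\le MG_\sigma(y)$ for all $\sigma\in\mathcal C$, then $L(x)\le L(y)$.*

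*Proof.* Take $M>1$. Run $x$ with probability $1/M$ and an uninformative structure otherwise. The result has loss $L(x)$ by Axiom 1 and gains $G_\sigma(x)/M$. Now apply Axiom 2. *Q.E.D.*

### 2.2. Characterization for an Arbitrary Class

Let $\mathcal M$ be the set of finite Borel measures on $\Delta(\Theta)$. For $\nu\in\mathbb R^K_+$, let $\langle\nu\rangle\in\mathcal M$ put mass $\nu\cdot\mathbf 1$ on the belief $\nu/(\nu\cdot\mathbf 1)$, with $\langle0\rangle=0$. Thus $\int r_\sigma\,d\langle\nu\rangle=r_\sigma(\nu)$.

**Definition 2** (Limit Adversaries). The set $\overline{\mathcal C}$ of *limit adversaries* is the closure, in the product topology of $[0,\infty]^{\mathcal M}$, of the functions $m\mapsto c\int r_\sigma\,dm$ with $c>0$ and $\sigma\in\mathcal C$.

A *penalty schedule* is any function $\kappa:\overline{\mathcal C}\to[0,\infty]$. It defines
$$D_\kappa(m):=\sup\{\kappa(\Gamma):\Gamma\in\overline{\mathcal C},\ \Gamma(m)>0\}.$$
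An *index function* is a $[0,\infty]$-valued function on a nonnegative orthant that is quasi-convex, homogeneous of degree $0$, and zero on constant vectors, including the origin.

**Theorem 1.** *Let $\mathcal C$ be any nonempty class of adversaries, and let $L$ be defined on $\mathcal X_f$ or on $\mathcal X$. Then $L$ is a $\mathcal C$-privacy measure if and only if, for some penalty schedule $\kappa$,*
$$L(x)=D_\kappa(\tau_x)\quad\text{for all }x. \tag{LA}$$
*Every such measure is max-separable in the following sense.*

1. *The function $d(\nu):=D_\kappa(\langle\nu\rangle)$ is an index function, and $L(x)=\max_{s\in S_x}d(x^s)$ for finite $x$.*
2. *For every $x$ in the domain,*
$$L(x)=\max_{\mu\in\operatorname{Supp}\tau_x}\ \inf_{\varepsilon>0}D_\kappa\big(\tau_x|_{B(\mu,\varepsilon)}\big),$$
*where $\tau_x|_{B(\mu,\varepsilon)}$ is the restriction of $\tau_x$ to the open $\varepsilon$-ball around $\mu$.*

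Liu's Theorem 1 shows that a worst-case measure on $\mathcal X_f$ has some index function. Theorem 1 identifies, for each class of threats, which measures can occur. Since $\kappa$ is unrestricted, it is also a recipe for constructing all of them. Part 2 says that a single posterior still attains the loss when signals are infinite. The index of that posterior may now depend on how probability accumulates around it.

**Proof Idea of Theorem 1.** Let the penalty of $\Gamma$ be the infimum of the losses of the structures from which $\Gamma$ gains. Given $x$, we need one $\Gamma$ who gains from $x$ and from no structure with a smaller loss. Take finitely many structures with smaller losses and mix them. By Lemma 1, some adversary values $x$ arbitrarily many times more than the mixture. Scale his payoffs so that he values $x$ at one. Compactness then yields a limit that values $x$ at one and every less harmful structure at zero.

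**Example 1** (Limits Are Needed). Let $\Theta$ be binary, and identify beliefs with $\mu\in[0,1]$. Adversary $n$ has a uniform prior and chooses among the tangent lines to $(2\mu-1)^{2n}$ on $[0,1]$. His gain is $G_n(x)=\int(2\mu-1)^{2n}d\tau_x$. The measure
$$L(x)=\max_{\mu\in\operatorname{Supp}\tau_x}|2\mu-1|=\lim_n G_n(x)^{1/(2n)}$$
is a lower-semicontinuous $\mathcal C$-privacy measure for this class. It is an increasing transformation of local differential privacy. However, every member of the class gains from every informative structure. Penalties on $\mathcal C$ alone would therefore give all informative structures the same loss. □

### 2.3. Specialization to Arbitrary Stakes and Menus

A regulator often knows what task an adversary performs, but not how much he cares about each type or which actions he has available. For such classes, limit adversaries can be replaced by a finite object.

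#### 2.3.1. Tasks and Conflicts

Fix a full-support prior $\mu_0$ and a finite set $T$ of *types*. Each type $t$ is a nonempty event $H_t\subset\Theta$, and these events may overlap. For a likelihood vector $\nu$, let $\bar\nu(t):=\sum_\theta\nu(\theta)\mu_0(\theta|H_t)$. In the leading case *the types are the states*, and $\bar\nu=\nu$.

A *task* is a function $g:T\times A\to\mathbb R$, and $g_a:=g(\cdot,a)$. A nonempty family $\mathcal G$ of tasks generates the class $\mathcal C(\mathcal G)$ of all problems $(\mu_0,A',u)$ with
$$u(\theta,a)=\sum_{t:\,\theta\in H_t}c(t)\,g(t,a).$$
Here $g\in\mathcal G$, the *stakes* $c\in\mathbb R_+^T$ are arbitrary, and the *menu* $A'\subset A$ is any nonempty set on which $g$ is bounded. When the types are the states, varying the stakes is equivalent to varying the prior.

**Definition 3** (Conflicts). A pair $(U,V)$ of disjoint nonempty subsets of $T$ is a *conflict* if some $g\in\mathcal G$ has actions $a,b$ with $g_a>g_b$ on $U$ and $g_a<g_b$ on $V$. The set of conflicts is $\mathcal K(\mathcal G)$.

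Conflicts are preserved by reversing the pair and by passing to nonempty subsets. Write $\nu\preceq_{U,V}k$ if $\nu\le k$ on $U$ and $\nu\ge k$ on $V$. A function $d$ on $\mathbb R^T_+$ is *$(U,V)$-monotone* if $\nu\preceq_{U,V}k$ implies $d(\nu)\le d(k)$. Such a function rises with the evidence for $U$, falls with the evidence for $V$, and ignores the other types.

#### 2.3.2. The Conflict Representation

Let $\mathcal P(\mathcal G)$ be the set of pairs $(p,q)$ of distributions on $T$ whose supports form a conflict. With the convention $0/0=1$, define
$$\ell_{p,q}(x):=\sup_E\ \log\frac{p\cdot\bar x^E}{q\cdot\bar x^E}\in[0,\infty].$$

**Theorem 2.** *Let $\mathcal G$ be any nonempty family of tasks.*

1. *A measure $L$ on $\mathcal X_f$ is a $\mathcal C(\mathcal G)$-privacy measure if and only if*
$$L(x)=\max_{s\in S_x}\ \max_{(U,V)\in\mathcal K(\mathcal G)}d_{U,V}(\bar x^s) \tag{CR}$$
*for some index functions $d_{U,V}$ on $\mathbb R_+^T$, where each $d_{U,V}$ is $(U,V)$-monotone.*
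2. *A measure $L$ on $\mathcal X$ is a lower-semicontinuous $\mathcal C(\mathcal G)$-privacy measure if and only if*
$$L(x)=\sup_{(p,q)\in\mathcal P(\mathcal G)}d_{p,q}\big(\ell_{p,q}(x)\big) \tag{LLR}$$
*for some nondecreasing lower-semicontinuous functions $d_{p,q}:[0,\infty]\to[0,\infty]$ with $d_{p,q}(0)=0$.*

Only the signs of payoff differences enter Theorem 2. Their sizes, and the number of actions, play no role.

Two special cases connect the theorem to Liu (2026). First, let the types be the states and let $\mathcal G$ contain all tasks. Then every pair of disjoint nonempty sets is a conflict. Part 1 gives the representation of Liu's Theorem 1, and adds that the index can be chosen as a finite maximum of monotone indices.

Second, let $T$ be the disjoint union of the aspects $T_n$ of a product state space, with one task $g(t,a)=\mathbf 1[t=a]$, $a\in T_n$, for each aspect. Deleting an action is then equivalent to giving it a zero stake, so this is the class of prediction problems. The conflicts are pairs of single types within an aspect. A monotone index for such a pair is a nondecreasing function of one log-likelihood ratio that vanishes at zero. Part 1 thus gives Liu's Theorem 2.

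The next result shows that the set of conflicts cannot be replaced by a coarser summary.

**Proposition 1.** *Suppose the types are the states. Every $\mathcal C(\mathcal G)$-privacy measure on $\mathcal X_f$ is a $\mathcal C(\mathcal G')$-privacy measure if and only if $\mathcal K(\mathcal G)\subset\mathcal K(\mathcal G')$.*

## 3. Privacy Against Estimation

### 3.1. Model Setup

In this section the types are the states, and $\Theta$ lies in a metric space $(A,\rho)$ of possible estimates. An *estimation task* is $g(\theta,a)=-\phi(\rho(\theta,a))$, where the loss function $\phi$ is strictly increasing. Let $\mathcal G$ be any nonempty family of such tasks. I call a $\mathcal C(\mathcal G)$-privacy measure an *estimation privacy* measure.

### 3.2. Estimation Privacy

**Corollary 1.** *Estimation privacy measures on $\mathcal X_f$ are characterized by (CR), and lower-semicontinuous ones on $\mathcal X$ by (LLR). The conflicts are the pairs $(U,V)$ such that, for some estimates $a$ and $b$, every state in $U$ is strictly nearer to $a$ and every state in $V$ is strictly nearer to $b$. In particular, the class does not depend on the loss functions. Moreover:*

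1. *If $A=\mathbb R^m$ with the Euclidean metric, the conflicts are the pairs with disjoint convex hulls. Every worst-case privacy measure on $\mathcal X_f$ is then an estimation privacy measure if and only if $\Theta$ is affinely independent.*
2. *If $A=\Theta$, every prediction privacy measure on $\mathcal X_f$ (with the state as the only aspect) is an estimation privacy measure. The converse holds if and only if all distinct states are equally far apart.*

On the real line, an admissible measure may compare a group of high incomes with a group of lower ones. In general it may not compare a middle group with the two tails.

Return to Table 1. Both columns of B are below $(0.2,0.4,0.6)$ in the order for the conflict of High against Low and Middle. Both are below $(0.3,0.6,0.9)$ in the order for the conflict of Middle and High against Low. These two vectors are multiples of the first column of A, and the other two maximal conflicts are symmetric. Hence (CR) gives $L(\mathrm B)\le L(\mathrm A)$.

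### 3.3. Fixed Menus

Suppose now that the adversary always has his whole menu. Let $\mathcal C^\circ(g)$ be the class with task $g$, menu $A$, and arbitrary stakes. Fewer comparisons between actions then matter.

For a task with finite $A$, call $a$ and $b$ *adjacent* if $g_a\ne g_b$ and, for some strictly positive $\pi$, the maximizers of $\pi\cdot z$ over $\operatorname{conv}\{g_{a'}:a'\in A\}$ form exactly the segment $[g_a,g_b]$.

**Proposition 2.** *Let $g$ be any task with finitely many actions, and let $\mathcal K$ be the set of conflicts of any family of tasks. Every $\mathcal C^\circ(g)$-privacy measure on $\mathcal X_f$ has a representation (CR) over $\mathcal K$ if and only if*
$$\big(\{g_a>g_b\},\{g_a<g_b\}\big)\in\mathcal K\quad\text{for all adjacent }a,b.$$
*In particular, all these measures are prediction privacy measures if and only if the payoffs of any two adjacent actions differ in exactly two states.*

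This gives the exact scope of Liu's pairwise form among finite tasks with arbitrary stakes. Polyhedra whose edge directions have at most two nonzero entries are called polybasic by Fujishige et al. (2004). The condition holds for an adversary who may submit several guesses, and for one who pays for each guess until he succeeds. Their payoff polytopes are a hypersimplex and a permutahedron, whose edges exchange two coordinates. The condition fails for absolute error with $A=\Theta\subset\mathbb R$ and $K\ge3$. There the two lowest estimates are adjacent, as one sees by putting half of the weight on the lowest state, and their payoffs differ in every state.

With a continuum of actions, a fixed menu can leave very few measures.

**Proposition 3.** *Let $\Theta\subset\mathbb R^m$, $A=\operatorname{conv}\Theta$, and $g(\theta,a)=-\|\theta-a\|^2$. On finite structures whose likelihood vectors are strictly positive, a $\mathcal C^\circ(g)$-privacy measure depends only on the linear span of those vectors, and it takes at most $K$ values.*

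With two states, such a measure treats a report that is correct 51 percent of the time like one that is correct 99 percent of the time. A graded standard therefore cannot be justified by this class of adversaries. The contrast with Corollary 1 reflects the difference between kinked and smooth value functions, which De Lara and Gossner (2020) emphasize for small amounts of information.

## 4. Further Discussions

### 4.1. Measures Without Continuity

Part 2 of Theorem 1 covers natural measures that the support of posteriors does not determine.

**Example 2** (Gaussian Noise). Let $\Theta$ be binary. For $\beta>1$, define $I_\beta(x):=2\int\mu^\beta(1-\mu)^{1-\beta}d\tau_x\in[1,\infty]$, and let
$$L(x):=\limsup_{\beta\to\infty}\ \beta^{-2}\log I_\beta(x).$$
This is a large-order version of the concentrated differential privacy of Bun and Steinke (2016). The integrand is convex, so $L$ is Blackwell monotonic. For a mixture, $\log I_\beta$ is within a constant, independent of $\beta$, of the larger of its values at the two components. Hence $L$ is a worst-case privacy measure.

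Adding normal noise of variance $v$ to a state in $\{0,1\}$ gives $\log I_\beta=\beta(\beta-1)/(2v)$, so $L=1/(2v)$. The posteriors have support $[0,1]$ for every $v$. Thus $L$ is not the supremum of any index over that support, although Theorem 1 represents it. □

### 4.2. Worst-Case Standards as Average-Case Standards

Under lower-semicontinuity, countably many actual adversaries suffice for each privacy threshold.

**Theorem 3.** *Let $\mathcal C$ be any nonempty class of adversaries. A measure $L$ on $\mathcal X$ is a lower-semicontinuous $\mathcal C$-privacy measure if and only if, for every $\delta\in[0,\infty)$, there are $\sigma_n\in\mathcal C$ and $c_n\ge0$ such that $F:=\sum_{n\ge1}c_nG_{\sigma_n}$ satisfies*
$$F(x)\le1\ \text{ if }L(x)\le\delta,\qquad F(x)=\infty\ \text{ if }L(x)>\delta .$$

To interpret $F$, draw adversary $n$ with probability $2^{-n}$ and multiply his payoffs by $2^nc_n$. A structure meets the standard exactly when the expected gain of this random adversary is finite.

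## 5. Concluding Remarks

On a finite state space, the axioms of Worst-Case Privacy admit a representation for every class of adversaries with bounded payoffs. When stakes and menus are arbitrary, a finite list of conflicts determines the admissible measures. Two limitations remain.

**Explicit Forms.** Theorem 1 obtains limit adversaries by compactness and does not compute them. For fixed menus, Propositions 2 and 3 restrict the admissible measures but do not list them as Theorem 2 does.

**Infinite State Spaces.** The proof of Theorem 2 takes one bound over finitely many conflicts. With a continuum of incomes or locations, that step would need a new argument.

## Appendices

## A. Proofs of Section 2

### A.1. Proof of Theorem 1

Each function $m\mapsto c\int r_\sigma\,dm$ has the four properties below. Addition and positive scaling are continuous on $[0,\infty]$, so every $\Gamma\in\overline{\mathcal C}$ has them too.

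- $\Gamma(m+m')=\Gamma(m)+\Gamma(m')$, and $\Gamma(\alpha m)=\alpha\Gamma(m)$ for $\alpha>0$.
- $\Gamma(0)=\Gamma(\langle\mathbf 1\rangle)=0$.
- $\Gamma(\langle\nu+\nu'\rangle)\le\Gamma(\langle\nu\rangle)+\Gamma(\langle\nu'\rangle)$.
- $\Gamma(\tau_x)\le\Gamma(\tau_y)$ if $G_\sigma(x)\le G_\sigma(y)$ for all $\sigma\in\mathcal C$.

The first property gives, for every $\kappa$ and $\alpha>0$,
$$D_\kappa(m+m')=\max\{D_\kappa(m),D_\kappa(m')\},\qquad D_\kappa(\alpha m)=D_\kappa(m). \tag{1}$$

*"If" direction.* Equation (1) gives Axiom 1. The fourth property gives Axiom 2, and the second gives zero loss for uninformative structures.

*"Only if" direction.* Let $y$ range over the domain of $L$, and define
$$\kappa(\Gamma):=\inf\{L(y):\Gamma(\tau_y)>0\}.$$
Then $D_\kappa(\tau_x)\le L(x)$ for all $x$. For the reverse inequality, fix $x$ with $L(x)>0$ and let $Y:=\{y:L(y)<L(x)\}$. For $y\in Y$ and $n\ge1$, the set
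$$\Phi_{y,n}:=\{\Gamma\in\overline{\mathcal C}:\Gamma(\tau_x)=1,\ \Gamma(\tau_y)\le1/n\}$$
is closed.

These sets have the finite intersection property. Take $y_1,\dots,y_k\in Y$ and $n\ge1$. By Axiom 1, the uniform mixture $y$ of the $y_i$ belongs to $Y$. By Lemma 1, some $\sigma\in\mathcal C$ satisfies
$$G_\sigma(x)>nk\,G_\sigma(y)=n\sum_iG_\sigma(y_i).$$
The function $m\mapsto (K/G_\sigma(x))\int r_\sigma\,dm$ then lies in every $\Phi_{y_i,n}$.

By Tychonoff's theorem $\overline{\mathcal C}$ is compact, so some $\Gamma$ lies in all the sets $\Phi_{y,n}$. It has $\Gamma(\tau_x)=1$ and $\Gamma(\tau_y)=0$ for all $y\in Y$. Hence $\kappa(\Gamma)=L(x)$, which proves (LA) and shows that the supremum is attained.

*Max-separability.* The first three properties show that $d$ is an index function. For finite $x$ we have $K\tau_x=\sum_s\langle x^s\rangle$, so Part 1 follows from (1).

By (1), $D_\kappa$ is monotone in $m$. Hence each infimum in Part 2 is at most $D_\kappa(\tau_x)$. Suppose all are strictly smaller. Then finitely many open balls $B_i$ with $D_\kappa(\tau_x|_{B_i})<D_\kappa(\tau_x)$ cover the compact support of $\tau_x$. Since $\tau_x\le\sum_i\tau_x|_{B_i}$, this contradicts (1). *Q.E.D.*

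### A.2. Proof of Theorem 2

A *coarsening* of $x$ reports only the cell of a finite measurable partition of $S$. For finite $x$ and $\varepsilon>0$, let $x_\varepsilon$ have likelihood vectors $(x^s+\varepsilon\mathbf 1)/(1+\varepsilon|S_x|)$. I write $\operatorname{ri}$ for relative interior.

**Lemma A.1.** *Let $L$ be a $\mathcal C$-privacy measure on $\mathcal X$, and let $\delta\in[0,\infty)$. Let $N$ be the convex cone generated by the likelihood vectors of all finite $y$ with $L(y)\le\delta$.*

1. *Any finite subset of $N$ lies in the cone generated by the likelihood vectors of one such $y$.*
2. *If $L(x)\le\delta$, then $x^E\in N$ for every event $E$.*
3. *$\mathbf 1\in\operatorname{ri}N$.*
4. *Suppose $L$ is lower-semicontinuous. If $L(x'_\varepsilon)\le\delta$ for every coarsening $x'$ of $x$ and every $\varepsilon>0$, then $L(x)\le\delta$.*

*Proof.* For Part 1, mix the finitely many structures involved. For Part 2, apply Axiom 2 to the coarsening $\{E,S\setminus E\}$.

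For Part 3, take $k=\sum_sc_sy^s\in N$. Since $\sum_sy^s=\mathbf 1$, we have $\mathbf 1-\eta k\in N$ for small $\eta>0$. Every $e$ in the span of $N$ is a difference of two elements of $N$. Hence $\mathbf 1+\eta e\in N$ for small $\eta>0$, as required.

For Part 4, let $\varepsilon\to0$ to get $L(x')\le\delta$ for every coarsening. Partition $\Delta(\Theta)$ into finitely many Borel sets of diameter at most $1/n$, and pool the signals whose posteriors fall in the same set. This moves each posterior by at most $1/n$, so these coarsenings converge to $x$. *Q.E.D.*

For finite $y$, let $C_y\subset\mathbb R_+^T$ be the cone generated by the vectors $\bar y^s$. Given a set $\mathcal K$ of conflicts, say that $y$ *covers* a finite $x$ if, for each $s\in S_x$ and $(U,V)\in\mathcal K$, some $k\in C_y$ satisfies $\bar x^s\preceq_{U,V}k$. Define
$$Q_{U,V}:=\{z\in\mathbb R^T:z\le0\text{ on }U,\ z\ge0\text{ on }V\},$$
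so that $\nu\preceq_{U,V}k$ means $\nu-k\in Q_{U,V}$. The polar cone of $Q_{U,V}$ is
$$W_{U,V}:=\{w:w\ge0\text{ on }U,\ w\le0\text{ on }V,\ w=0\text{ elsewhere}\}.$$

Given stakes $c$, put $\pi(t):=c(t)\mu_0(H_t)$. Taking action $a$ on an event with likelihood vector $\nu$ contributes $(\pi g_a)\cdot\bar\nu$ to the expected payoff, where $\pi g_a$ is the coordinatewise product.

Let $(U,V)$ be a conflict witnessed by $a,b$, and let $w\in W_{U,V}$ with $w\cdot\mathbf 1\le0$. Choose the menu $\{a,b\}$. Set $\pi=w/(g_a-g_b)$ on $U\cup V$ and $\pi=0$ elsewhere. This defines $\sigma_w\in\mathcal C(\mathcal G)$, in which $b$ is optimal at the prior and
$$G_{\sigma_w}(x)=\sup_E\ w\cdot\bar x^E. \tag{2}$$

**Lemma A.2.** *For finite $x,y$ and $\mathcal K=\mathcal K(\mathcal G)$, the following are equivalent:*

1. *$y$ covers $x$.*
2. *For some $M<\infty$, $G_\sigma(x)\le MG_\sigma(y)$ for all $\sigma\in\mathcal C(\mathcal G)$.*

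*Proof.* (1 ⇒ 2) For each $s$ and each conflict, fix a covering vector $k=\sum_{s'}c_{s'}\bar y^{s'}$ with nonnegative coefficients. There are finitely many coefficients in total. Let $M_0$ bound them.

Fix $\sigma$ with menu $A'$. Let $Z$ be the closure of $\{\pi g_a:a\in A'\}$, and let $z^*\in Z$ maximize $z\cdot\mathbf 1$. Gains can be computed from the regret $r(\nu)=\max_{z\in Z}(z-z^*)\cdot\bar\nu$.

Take $w=z-z^*$ with $z\in Z$. If $w\le0$, then $w\cdot\bar x^s\le0$. Otherwise both $U=\{w>0\}$ and $V=\{w<0\}$ are nonempty, because $w\cdot\mathbf 1\le0$. As $w$ is a limit of vectors $\pi(g_a-g_b)$, some such vector has the same strict signs on $U\cup V$. So $(U,V)$ is a conflict, and its covering vector gives
$$w\cdot\bar x^s\le w\cdot k=\sum_{s'}c_{s'}\,w\cdot\bar y^{s'}\le M_0\sum_{s'}r(y^{s'})=M_0G_\sigma(y). \tag{3}$$
Maximizing over $z$ and summing over $s$ yields $G_\sigma(x)\le M_0|S_x|G_\sigma(y)$.

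(2 ⇒ 1) Suppose $\bar x^s\notin C_y+Q_{U,V}$ for some $s$ and some conflict. This cone is polyhedral and hence closed. So some $w$ is nonpositive on it and has $w\cdot\bar x^s>0$. Then $w\in W_{U,V}$, and $w\cdot\mathbf 1\le0$ because $\mathbf 1\in C_y$. By (2), $G_{\sigma_w}(y)=0<G_{\sigma_w}(x)$. *Q.E.D.*

*Proof of Theorem 2, Part 1: "If" direction.* Axiom 1 and the normalization follow directly from (CR). Suppose $G_\sigma(x)\le G_\sigma(y)$ for all $\sigma$. Then $y$ covers $x$ by Lemma A.2. For each covering vector $k$, monotonicity, quasi-convexity, and homogeneity give
$$d_{U,V}(\bar x^s)\le d_{U,V}(k)\le\max_{s'}d_{U,V}(\bar y^{s'}).$$
Hence $L(x)\le L(y)$.

*"Only if" direction.* Lemmas 1 and A.2 give
$$y\text{ covers }x\ \Longrightarrow\ L(x)\le L(y). \tag{4}$$
The rest of the argument uses only (4), Axiom 1, and the normalization. Define
$$d_{U,V}(\nu):=\inf\{L(y):y\in\mathcal X_f,\ \nu\preceq_{U,V}k\text{ for some }k\in C_y\}.$$
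This function is homogeneous of degree $0$ and $(U,V)$-monotone. An uninformative $y$ shows that it vanishes on constant vectors. It is quasi-convex because a mixture of $y$ and $y'$ has cone $C_y+C_{y'}$ and loss $\max\{L(y),L(y')\}$.

Taking $y=x$ shows that the right side of (CR) is at most $L(x)$. Conversely, suppose the right side is below $\delta$. For each $s$ and each conflict, choose a structure in the infimum with loss below $\delta$. Mix these with an uninformative structure. The mixture covers $x$ and has loss below $\delta$, so $L(x)<\delta$ by (4). *Q.E.D.*

*Proof of Theorem 2, Part 2: "If" direction.* For $l\in[0,\infty)$, equation (2) shows that $\ell_{p,q}(x)\le l$ if and only if $G_{\sigma_w}(x)=0$, where $w=p-e^lq$. Gains are nonnegative, continuous, and affine in $\tau_x$. So $\ell_{p,q}$ is a lower-semicontinuous $\mathcal C(\mathcal G)$-privacy measure. These properties survive composition with $d_{p,q}$ and taking suprema.

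*"Only if" direction.* For $\delta\in[0,\infty)$, let $b_{p,q}(\delta):=\sup\{\ell_{p,q}(y):L(y)\le\delta\}$, and define
$$d_{p,q}(l):=\sup\{\delta\in[0,\infty):l>b_{p,q}(\delta)\}.$$
This function is nondecreasing and lower-semicontinuous, and $d_{p,q}(0)=0$. If $\ell_{p,q}(x)>b_{p,q}(\delta)$, then $L(x)>\delta$. So the right side of (LLR) is at most $L(x)$.

Now suppose the right side is below some $\delta<\infty$. Then $\ell_{p,q}(x)\le b_{p,q}(\delta)$ for all $(p,q)\in\mathcal P(\mathcal G)$. I show that $L(x)\le\delta$. Let $\bar N$ be the image of the cone $N$ of Lemma A.1 under $\nu\mapsto\bar\nu$. Linear maps preserve relative interiors, so $\mathbf 1\in\operatorname{ri}\bar N$. Fix a conflict $(U,V)$ and an event $E$.

(Step 1) *If $w\in W_{U,V}$ is nonpositive on $\bar N$, then $w\cdot\bar x^E\le0$.* This is clear if $w\le0$. Otherwise, since $w\cdot\mathbf 1\le0$, the vector $w$ is a positive multiple of $p-e^lq$ for some $(p,q)\in\mathcal P(\mathcal G)$ and $l\in[0,\infty)$. Lemma A.1(2) gives $b_{p,q}(\delta)\le l$. Hence $\ell_{p,q}(x)\le l$, which proves the claim.

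(Step 2) *For each $\varepsilon>0$, the polyhedron $P:=\bar x^E+\varepsilon\mathbf 1-Q_{U,V}$ meets $\bar N$.* I use Theorem 20.2 of Rockafellar (1970): if a nonempty polyhedron misses the relative interior of a nonempty convex set, some hyperplane separates the two and does not contain the convex set.

If $P$ misses $\bar N$, we obtain $w$ and $\gamma$ with $w\cdot k\le\gamma\le w\cdot z$ for all $k\in\bar N$ and $z\in P$, where $w\cdot k\ne\gamma$ for some $k\in\bar N$. Since $\bar N$ and $Q_{U,V}$ are cones, $\gamma\ge0$, $w$ is nonpositive on $\bar N$, and $w\in W_{U,V}$. By Step 1,
$$0\le\gamma\le w\cdot\bar x^E+\varepsilon\,w\cdot\mathbf 1\le\varepsilon\,w\cdot\mathbf 1\le0 .$$
Thus $\gamma=w\cdot\mathbf 1=0$. As $\mathbf 1\in\operatorname{ri}\bar N$, it follows that $w$ vanishes on $\bar N$, a contradiction.

(Step 3) Let $x'$ be a coarsening of $x$, and let $\varepsilon>0$. By Step 2 and Lemma A.1(1), one finite $y$ with $L(y)\le\delta$ covers $x'_\varepsilon$. By (4), $L(x'_\varepsilon)\le\delta$. Lemma A.1(4) now gives $L(x)\le\delta$. *Q.E.D.*

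### A.3. Proof of Proposition 1

**Lemma A.3.** *Let the types be the states, and let $\mathcal K$ be the set of conflicts of a family of tasks. Suppose $w\neq0$, $w\cdot\mathbf 1=0$, and $(\{w>0\},\{w<0\})\notin\mathcal K$. Then, for any neighborhood of $\mathbf 1$, there are finite $x,y$ such that:*

1. *each $y^s$ is orthogonal to $w$ and is a positive multiple of a vector in that neighborhood;*
2. *$w\cdot x^s$ takes both signs;*
3. *$y$ covers $x$.*

*Proof.* Let $e_1,\dots,e_{K-1}$ be a basis of $w^\perp$. For small $\eta>0$, give $y$ the likelihood vectors $(\mathbf 1\pm\eta e_j)/(2K-2)$. They satisfy Part 1 and span $w^\perp$.

For each $(U,V)\in\mathcal K$, I claim that $\mathbf 1$ is interior to $C_y+Q_{U,V}$. Otherwise some $w'\ne0$ is nonpositive on this cone and has $w'\cdot\mathbf 1=0$. Then $w'\in W_{U,V}$. Since the $y^s$ sum to $\mathbf 1$, $w'$ is orthogonal to each of them, so it is a nonzero multiple of $w$. Conflicts are closed under reversal and nonempty subsets. Hence $(\{w>0\},\{w<0\})\in\mathcal K$, a contradiction.

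As $\mathcal K$ is finite, for small $\varepsilon>0$ the structure $y$ covers the structure $x$ with likelihood vectors $(\mathbf 1\pm\varepsilon w)/2$. *Q.E.D.*

*Proof of Proposition 1.* If $\mathcal K(\mathcal G)\subset\mathcal K(\mathcal G')$, apply Theorem 2 and assign the zero index to the additional conflicts.

Otherwise take $(U,V)\in\mathcal K(\mathcal G)\setminus\mathcal K(\mathcal G')$, and let $w=\mathbf 1_U/|U|-\mathbf 1_V/|V|$. The indicator $L:=\mathbf 1[G_{\sigma_w}>0]$ is a $\mathcal C(\mathcal G)$-privacy measure. Lemma A.3, applied to $\mathcal K(\mathcal G')$, gives $y$ covering $x$ with $L(y)=0$ and $L(x)=1$. This violates (4) for $\mathcal G'$. *Q.E.D.*

## B. Proofs of Section 3

*Proof of Corollary 1.* We have $g(\theta,a)>g(\theta,b)$ exactly when $\rho(\theta,a)<\rho(\theta,b)$. This identifies the conflicts, and Theorem 2 applies.

For Part 1, the bisectors in $\mathbb R^m$ are exactly the hyperplanes. Two finite sets are strictly separated by a hyperplane if and only if their convex hulls are disjoint. All pairs of disjoint nonempty subsets of $\Theta$ have this property if and only if $\Theta$ has no affine dependence, as one sees by splitting a dependence into its positive and negative parts. Now apply Proposition 1.

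For Part 2, each pair $(\{a\},\{b\})$ with $a\neq b$ is a conflict. There are no other conflicts if and only if $\rho(\theta,a)=\rho(\theta,b)$ for all distinct $\theta,a,b$. This means that all distances between distinct states are equal. Apply Proposition 1 again. *Q.E.D.*

*Proof of Proposition 2: "If" direction.* By the proof of Theorem 2, Part 1, it suffices to establish (4) for covering with respect to $\mathcal K$.

Consider the polyhedron $R:=\operatorname{conv}\{g_a\}-\mathbb R^K_+$. It contains no line, and its vertices are among the $g_a$. Its unbounded edges have nonpositive directions. A bounded edge is exposed by some $\pi'\ge0$. This $\pi'$ is strictly positive, since otherwise the exposed face would contain a ray. Hence bounded edges join adjacent actions.

At a vertex $g_a$, the set $R-g_a$ lies in the cone generated by the edge directions. So there are constants $\gamma_{a,a',b}\ge0$, depending only on $g$, such that
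$$g_{a'}-g_a\le\sum_{b\text{ adjacent to }a}\gamma_{a,a',b}\,(g_b-g_a)\quad\text{for all }a'\in A. \tag{5}$$

Let $y$ cover $x$ with coefficients bounded by $M_0$, and fix $\sigma\in\mathcal C^\circ(g)$ with weights $\pi\ge0$. Some vertex $g_a$ maximizes $\pi\cdot z$ on $R$. Measure regret relative to $a$. For each $b$ adjacent to $a$, the vector $\pi(g_b-g_a)$ lies in $W_{U,V}$ for some $(U,V)\in\mathcal K$, so it satisfies (3). Multiplying (5) by the nonnegative vector $\pi x^s$ gives
$$\big(\pi(g_{a'}-g_a)\big)\cdot x^s\le M_0G_\sigma(y)\sum_b\gamma_{a,a',b}.$$
Maximize over $a'$ and sum over $s$. This bounds $G_\sigma(x)$ by a multiple of $G_\sigma(y)$, uniformly in $\sigma$. Lemma 1 gives (4).

*"Only if" direction.* Suppose adjacent actions $a,b$ have a sign pattern outside $\mathcal K$. Let $\pi$ witness their adjacency, let $\sigma\in\mathcal C^\circ(g)$ have weights $\pi$, and put $w=\pi(g_a-g_b)$. Then $w\cdot\mathbf 1=0$.

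For $\nu$ near $\mathbf 1$, every optimal action has its payoff vector in $[g_a,g_b]$. If also $w\cdot\nu=0$, then $a$ is optimal. The structures in Lemma A.3 therefore satisfy $G_\sigma(y)=0$. They also satisfy $G_\sigma(x)>0$, since $b$ is strictly better than $a$ after one signal of $x$. So the $\mathcal C^\circ(g)$-privacy measure $\mathbf 1[G_\sigma>0]$ violates (4), and it has no representation (CR) over $\mathcal K$.

The last statement of the proposition is the case in which $\mathcal K$ consists of all pairs of distinct single states. *Q.E.D.*

*Proof of Proposition 3.* Zero stakes give zero gains, and a common rescaling of stakes does not affect ratios of gains. So let $\pi$ be a probability vector, with mean $\theta_\pi$. Define the linear map $J\nu:=\sum_\theta\pi(\theta)\nu(\theta)(\theta-\theta_\pi)$. The optimal estimate is the posterior mean, so
$$r_\sigma(\nu)=\|J\nu\|^2/(\pi\cdot\nu).$$
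If $\pi\cdot\nu=0$, both $r_\sigma(\nu)$ and $J\nu$ are zero. For any finite $y$, we have $\pi\cdot y^{s'}\le1$, and hence $\sum_{s'}\|Jy^{s'}\|^2\le G_\sigma(y)$.

Suppose each $x^s$ is strictly positive and equals $\sum_{s'}c_{ss'}y^{s'}$ for some real coefficients. By the Cauchy–Schwarz inequality,
$$G_\sigma(x)\le\sum_s\frac{\sum_{s'}c_{ss'}^2}{\min_\theta x^s(\theta)}\ G_\sigma(y).$$
The factor does not depend on $\pi$, so $L(x)\le L(y)$ by Lemma 1. This proves the first claim.

Let $E_\delta$ be the span of the likelihood vectors of all finite $y$ with $L(y)\le\delta$. By Axiom 1, one such $y$ already spans $E_\delta$. Hence a strictly positive $x$ has $L(x)\le\delta$ exactly when all its likelihood vectors lie in $E_\delta$. Distinct values of $L$ on these structures thus give distinct subspaces. These subspaces are nested and nonzero, so there are at most $K$ of them. *Q.E.D.*

## C. Proofs of Section 4

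*Proof of Theorem 3: "If" direction.* For each $\delta$, we have $\{L\le\delta\}=\{F<\infty\}=\{F\le1\}$. The function $F$ is lower-semicontinuous, satisfies Axiom 2, and vanishes on uninformative structures. It is finite at a mixture exactly when it is finite at both components. Since this holds for every $\delta$, the measure $L$ has all the required properties.

*"Only if" direction.* Fix $\delta$, and let $N$ be the cone of Lemma A.1.

(Step 1) *$L(x)\le\delta$ if and only if $\operatorname{Supp}\tau_x\subset\operatorname{cl}N$.* Suppose $L(x)\le\delta$ and $\mu\in\operatorname{Supp}\tau_x$. Let $E$ be the event that the posterior lies in $B(\mu,\varepsilon)$. Then $x^E$ belongs to $N$, and it is a positive multiple of a belief within $\varepsilon$ of $\mu$. Hence $\mu\in\operatorname{cl}N$.

Conversely, suppose the support lies in $\operatorname{cl}N$. Then every $x^E$ lies in this closed convex cone. Since $\mathbf 1\in\operatorname{ri}N$, we get $x^E+\varepsilon\mathbf 1\in N$ for every $\varepsilon>0$. For a coarsening $x'$, the likelihood vectors of $x'_\varepsilon$ are therefore nonnegative combinations of those of one finite $y$ with $L(y)\le\delta$. Sublinearity of regret gives $G_\sigma(x'_\varepsilon)\le MG_\sigma(y)$ with $M$ independent of $\sigma$. Lemmas 1 and A.1(4) yield $L(x)\le\delta$.

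(Step 2) By Axiom 2, $L$ depends only on $\tau_x$. So identify structures with the compact convex set of posterior distributions whose mean is uniform. Define
$$\mathcal A:=\{\tau:L(\tau)\le\delta\},\qquad \mathcal B_n:=\Big\{\tau:\int\operatorname{dist}(\mu,\operatorname{cl}N)\,d\tau(\mu)\ge1/n\Big\}.$$
These sets are compact and convex. By Step 1, the sets $\mathcal B_n$ increase to the complement of $\mathcal A$.

(Step 3) Fix $n$ with $\mathcal B_n\neq\emptyset$. For each $(\tau,\tau')\in\mathcal A\times\mathcal B_n$, Lemma 1 gives some $\sigma\in\mathcal C$ with $G_\sigma(\tau')>2^nG_\sigma(\tau)$. This is an open condition, so finitely many adversaries $\sigma_1,\dots,\sigma_k$ suffice for all pairs. The set
$$\Big\{\big(G_{\sigma_i}(\tau')-2^nG_{\sigma_i}(\tau)\big)_{i=1}^k:(\tau,\tau')\in\mathcal A\times\mathcal B_n\Big\}$$
is compact, convex, and disjoint from the nonpositive orthant. Strict separation gives a nonnegative combination $F_n$ of the $G_{\sigma_i}$ with $\min_{\mathcal B_n}F_n>2^n\max_{\mathcal A}F_n$. Rescale it so that $F_n\ge1$ on $\mathcal B_n$ and $F_n\le2^{-n}$ on $\mathcal A$. If $\mathcal B_n$ is empty, set $F_n=0$.

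The sum $F:=\sum_{n\ge1}F_n$ is a countable nonnegative combination of gains, and it is at most $1$ on $\mathcal A$. Every $\tau\notin\mathcal A$ belongs to $\mathcal B_n$ for all large $n$, so $F(\tau)=\infty$. *Q.E.D.*
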